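\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}
\title{Diverse and Discriminative Representations in Distributed Learning: A Short Proof and the Exact Rank Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents that maximize coding rate reduction while agreeing on the second moments of each class are expected to learn class subspaces that are mutually orthogonal and as large as permitted. Tian, Ben Issaid and Bennis derive such a guarantee from a centralized theorem of Yu et al., whose proof analyzes first- and second-order optimality conditions of a non-convex program. We give a direct proof that uses Hadamard's inequality once and then compares two eigenvalues at a time. It establishes both discriminative properties as stated, at every coding precision. The diversity property cannot be proved as stated, because it is false under the printed precision condition. We give counterexamples and prove the property under a condition that is necessary and sufficient. The argument determines all optimal solutions, shows that all nonzero singular values of a class are equal, and covers both the independent and identically distributed (i.i.d.) and the clustered non-i.i.d.\ formulations.
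\end{abstract}

\begin{IEEEkeywords}
Distributed learning, representation learning, maximal coding rate reduction, Hadamard's inequality.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
When several devices train their own encoders on their own data, the resulting features are useful together only if they share a geometry. Different classes should be easy to tell apart, whichever device encoded them. At the same time, each class should keep enough directions to record how its samples differ.

Tian, Ben Issaid and Bennis \cite{tian} pursue this goal by combining maximal coding rate reduction (MCR$^2$) with consensus on class-wise second moments. Their main structural result, \cite[Theorem 1]{tian}, makes three assertions about an optimal solution: classes are orthogonal within a node, they are orthogonal across nodes, and each class fills its allotted dimension almost isotropically. The substance of the proof is a citation to \cite{yu}. This paper gives a short proof from first principles, which also reveals that the third assertion needs a different hypothesis.

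\subsection{Related Works}
\textbf{Constrained Rate Reduction. }Yu et al.\ \cite{yu} introduced MCR$^2$ and stated the centralized guarantee, which also appears in \cite{chan}. Their proof \cite[Appendix A]{yu} first bounds the objective by a sum of class-wise terms. Two replacement arguments then make the classes orthogonal and decouple them. Finally, a scalar program for the singular values is studied through its first- and second-order optimality conditions, leaving room for one exceptional singular value. The reduction to that scalar program is their idea, and we keep it. The recent book \cite[Theorem 4.2]{book} restates the guarantee with an unspecified constant in the precision condition. The case of two balanced classes in the plane is solved in \cite{zhou}.

\textbf{Regularized Rate Reduction. }Wang et al.\ \cite{wang24} replace the norm constraints by a penalty and classify the critical points; error bounds for that problem are given in \cite{wang26}. Its local maximizers have orthogonal classes, each with equal nonzero singular values. The transfer to the constrained problem in \cite[Proposition 1]{wang24} assumes balanced classes and a very small precision parameter, so it does not cover the range considered in \cite{tian}.

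\textbf{Determinant and Scalar Inequalities. }Our tools are classical. Hadamard's inequality is the usual way to diagonalize Gaussian channel problems \cite[Ch.~9]{cover}. The same bound appears in the variational formula of Baek et al.\ \cite[Proposition 3.1]{baek}, who use it to evaluate the class terms of MCR$^2$ cheaply. Varying two coordinates with their sum fixed is the smoothing device familiar from the arithmetic--geometric mean inequality \cite[Ch.~II]{hlp}. Maximizing $f(t)/t$ for an S-shaped function $f$, which is how we locate the optimal rank, is standard in power control \cite{rodriguez}.

\subsection{Contribution}
Two observations shorten the proof. If the eigenvectors of all classes are placed in one matrix, a single use of Hadamard's inequality produces both the scalar program and the orthogonality condition. If two eigenvalues with a fixed sum are described by their product, the derivative of the objective has the sign of an increasing linear function. Multipliers, Hessians and the case analysis for an exceptional singular value are then unnecessary. We obtain the following results.
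\begin{itemize}
\item We prove the two discriminative assertions of \cite[Theorem 1]{tian} in full, without its precision hypothesis. We also show that all nonzero singular values of each class coincide, and we compute their number.
\item We show that the diversity assertion is false as printed, in both \cite{tian} and \cite[Theorem 2.1]{yu}. We prove it for exactly those parameters for which it is true. This is the only respect in which our theorem gives less than the printed statement.
\item We give a closed-form replacement for the precision condition. It has an extra logarithmic factor, which cannot be avoided. All results carry over to the non-i.i.d.\ formulation of \cite[Theorem 3]{tian}.
\end{itemize}
The convergence of the training algorithm \cite[Theorem 2]{tian} is a separate question and is not treated here.

Section~\ref{sec:prelim} fixes the notation. Sections~\ref{sec:iid} and~\ref{sec:noniid} reduce the two distributed formulations to one matrix problem, whose solution is stated in Section~\ref{sec:theory}. Section~\ref{sec:examples} contains the counterexamples, and Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

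\section{Preliminary}\label{sec:prelim}
\subsection{System Model}
As in \cite{tian}, $N\ge1$ nodes communicate over a connected undirected graph, and their features are treated as free variables. There are $K\ge2$ classes; with one class the objective below vanishes identically. The letters $i,j$ always index nodes, and $k,l$ index classes.

Node $i$ has $m_{i,k}$ samples of class $k$, with features $\bm Z_{i,k}\in\mathbb R^{d\times m_{i,k}}$. Concatenating over classes gives $\bm Z_i$, with $m_i$ columns. Concatenating over nodes gives $\bm Z_k$, with $m_k\ge1$ columns. The matrix $\bm Z$ of all features has $m$ columns. Class $k$ is allotted an integer dimension $d_k\ge1$. For a precision $\epsilon>0$, put
\begin{equation}\label{eq:notation}
\begin{gathered}
a=\frac{d}{\epsilon^2},\qquad p_k=\frac{m_k}{m}\in(0,1),\\
n_k=\min\Big\{d_k,\ \min_{i:\,m_{i,k}>0}m_{i,k}\Big\}.
\end{gathered}
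\end{equation}

\subsection{Maximal Coding Rate Reduction}
A group of $n$ features whose outer products sum to $\bm G$ has the weighted coding rate
\begin{equation}
R(\bm G,n)=\frac{n}{2m}\log\det\Big(\bm I+\frac an\bm G\Big),
\end{equation}
where logarithms are natural. The MCR$^2$ principle \cite{yu} maximizes $R(\bm Z\bm Z^T,m)-\sum_kR(\bm Z_k\bm Z_k^T,m_k)$.

We use two textbook facts about determinants \cite{horn}. First, $\det(\bm I+\bm W\bm W^T)=\det(\bm I+\bm W^T\bm W)$ for every real matrix $\bm W$. Second, by Hadamard's inequality, the determinant of a positive definite matrix is at most the product of its diagonal entries, with equality if and only if the matrix is diagonal.

\section{Reformulation for i.i.d.\ Data Distribution}\label{sec:iid}
Suppose that every node holds every class. With the rank constraint of its Theorem~1 included, the problem of \cite[Section III]{tian} is
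\begin{align}
\max_{\bm Z}\ \ &F=\sum_{i}\Big[R(\bm Z_i\bm Z_i^T,m_i)-\sum_kR(\bm Z_{i,k}\bm Z_{i,k}^T,m_{i,k})\Big]\notag\\
\text{s.t.}\ \ &\|\bm Z_{i,k}\|_F^2=m_{i,k},\qquad \rank(\bm Z_k)\le d_k,\label{eq:opt}\\
&\frac{\bm Z_{i,k}\bm Z_{i,k}^T}{m_{i,k}}=\frac{\bm Z_{j,k}\bm Z_{j,k}^T}{m_{j,k}}\quad\text{for adjacent }i,j.\notag
\end{align}

\begin{assumption}\label{as:iid}
For each class $k$, the proportion $m_{i,k}/m_i$ is the same at all nodes, and hence equals $p_k$.
\end{assumption}

On a connected graph this is \cite[Assumption 1]{tian}. The next statement records the observation of \cite{tian} that consensus turns $F$ into the centralized objective. It also keeps track of the limit that local sample sizes place on the rank.

\begin{proposition}\label{prop:iid}
(Matrix form for i.i.d.\ data.) For feasible $\bm Z$, the matrix
\begin{equation}\label{eq:A}
\bm A_k=\frac{a}{m_{i,k}}\bm Z_{i,k}\bm Z_{i,k}^T=\frac{a}{m_k}\bm Z_k\bm Z_k^T
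\end{equation}
does not depend on $i$. The tuples that arise are exactly those with
\begin{equation}\label{eq:feasible}
\bm A_k\succeq\bm0,\qquad\tr\bm A_k=a,\qquad\rank(\bm A_k)\le n_k.
\end{equation}
Under Assumption~\ref{as:iid},
\begin{equation}\label{eq:F}
2F=\log\det\Big(\bm I+\sum_kp_k\bm A_k\Big)-\sum_kp_k\log\det(\bm I+\bm A_k).
\end{equation}
\end{proposition}
\begin{proof}
Given in Appendix A.
\end{proof}

\section{Reformulation for Non-i.i.d.\ Data Distribution}\label{sec:noniid}
When nodes lack some classes, \cite[Section IV]{tian} covers them by clusters $\mathcal V^1,\dots,\mathcal V^S$. A node $i$ lying in $S_i$ clusters places a virtual copy of itself in each. Using the features of the copies in cluster $s$, set
\[
m^s_k=\sum_{i\in\mathcal V^s}\frac{m_{i,k}}{S_i},\qquad
\bm G^s_k=\sum_{i\in\mathcal V^s}\frac{\bm Z_{i,k}\bm Z_{i,k}^T}{S_i},
\]
and $m^s=\sum_km_k^s$. The objective becomes\footnote{In \cite{tian} the class term has a further factor $1/S_i$ outside the sum over $i$, where $i$ is unbound. We read this as a misprint.}
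\begin{equation}\label{eq:opt2}
F=\sum_s\Big[R\Big(\sum_k\bm G^s_k,m^s\Big)-\sum_kR(\bm G^s_k,m^s_k)\Big].
\end{equation}
The norm and rank constraints are unchanged. Consensus for class $k$ is imposed between all copies holding that class, and copies of the same node must share $\bm Z_i\bm Z_i^T$. The matrix $\bm Z_k$ is formed from one copy of each node. The following is \cite[Assumption 4]{tian}.

\begin{assumption}\label{as:noniid}
For each class $k$, the proportion $m^s_k/m^s$ is the same in all clusters, and hence equals $p_k$.
\end{assumption}

\begin{proposition}\label{prop:noniid}
(Matrix form for non-i.i.d.\ data.) Under Assumption~\ref{as:noniid}, the conclusions of Proposition~\ref{prop:iid} hold for the clustered problem, with $i$ in \eqref{eq:A} ranging over the copies that hold class $k$.
\end{proposition}
\begin{proof}
Given in Appendix A.
\end{proof}

\section{Theoretical Analysis}\label{sec:theory}
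The hypotheses of \cite[Theorem 1]{tian} are Assumption~\ref{as:iid}, $d\ge\sum_kd_k$, and
\begin{equation}\label{eq:printed}
\epsilon^4<\min_k\ p_k\frac{d^2}{d_k^2}.
\end{equation}
Its conclusions for an optimal solution are properties 1) and 2) below, together with the diversity assertion
\begin{itemize}
\item[(D)] for every $k$, $\rank(\bm Z_k)=d_k$ and the $d_k-1$ largest singular values of $\bm Z_k$ coincide.
\end{itemize}
To describe the optimal solutions exactly, define
\begin{equation}\label{eq:fg}
\begin{gathered}
f_k(t)=\log(1+p_kt)-p_k\log(1+t),\\
g_k(r)=r\,f_k(a/r)\quad(r>0),\qquad g_k(0)=0.
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:main}
(Exact Property Guarantees) Let Assumption~\ref{as:iid} hold, let $d\ge\sum_kd_k$, and let $\epsilon>0$ be arbitrary. Problem \eqref{eq:opt} has optimal solutions, and a feasible $\bm Z$ is optimal if and only if it has the following properties.
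\begin{enumerate}
\item (Orthogonality within a node) $\bm Z_{i,k}^T\bm Z_{i,l}=\bm0$ for all nodes $i$ and all $k\ne l$.
\item (Orthogonality across nodes) $\bm Z_{i,k}^T\bm Z_{j,l}=\bm0$ for all nodes $i\ne j$ and all $k\ne l$.
\item (Isotropy within a class) For every $k$, the nonzero singular values of $\bm Z_k$ are all equal, and their number maximizes $g_k$ over $\{1,\dots,n_k\}$.
\end{enumerate}
Moreover, every optimal solution satisfies \textup{(D)} if and only if, for all $k$,
\begin{equation}\label{eq:exact}
n_k=d_k\qquad\text{and}\qquad g_k(d_k)>g_k(d_k-1).
\end{equation}
\end{theorem}
\begin{proof}
Given in Appendix B.
\end{proof}

The first half of \eqref{eq:exact} says that each node has enough samples to span $d_k$ dimensions. The second half says that spreading a class evenly over $d_k$ directions scores higher than spreading it over one fewer.

\begin{remark}
(Why the printed condition is too weak.) Condition \eqref{eq:printed} says that $a/d_k>p_k^{-1/2}$, which is equivalent to $f_k''(a/d_k)<0$. It makes the uniform spectrum on $d_k$ directions a local maximum of the scalar program in Appendix B. It does not compare that spectrum with those of lower rank, which may score higher.
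\end{remark}

A condition of the same shape as \eqref{eq:printed} does suffice once a logarithm is inserted.

\begin{corollary}\label{cor:precision}
(Explicit Precision) In the setting of Theorem~\ref{thm:main}, suppose that $n_k=d_k$ for all $k$ and
\begin{equation}\label{eq:explicit}
\epsilon^4\le\min_k\ \frac{1}{8\log(4/p_k)}\cdot p_k\frac{d^2}{d_k^2}.
\end{equation}
Then every optimal solution satisfies 1), 2) and \textup{(D)}. On the other hand, for each $K\ge8$ there is an instance with $p_k=1/K$, $n_k=d_k=2$ and
\begin{equation}\label{eq:sharp}
\epsilon^4<\frac{4}{\log K-2}\cdot p_k\frac{d^2}{d_k^2}
\end{equation}
in which every class has rank one at every optimal solution.
\end{corollary}
\begin{proof}
Given in Appendix C.
\end{proof}

In particular, the constant in \cite[Theorem 4.2]{book} has to depend on the class proportions. Our proofs use only \eqref{eq:A}--\eqref{eq:F}, so Proposition~\ref{prop:noniid} gives the non-i.i.d.\ guarantee with no further work.

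\begin{corollary}
(Non-i.i.d.\ Data) With Assumption~\ref{as:noniid} in place of Assumption~\ref{as:iid}, Theorem~\ref{thm:main} and the sufficient condition \eqref{eq:explicit} hold for the clustered problem \eqref{eq:opt2}.
\end{corollary}

\section{Numerical Examples}\label{sec:examples}
The following instances work on any connected graph. They include $N=1$, which is the centralized problem of \cite{yu}. Each has $m_{i,k}\ge d_k$, so no failure is caused by a shortage of samples.

\subsection{Counterexamples to the Printed Statement}
Take $K=2$, $m_{i,k}=12$, $\epsilon=1$ and $d_1=d_2=d/2$. Condition \eqref{eq:printed} reads $1<2$, and all hypotheses of \cite[Theorem 1]{tian} hold. Here $a=d$ and
\[
e^{2g_k(r)}=\Big(\frac{(r+d/2)^2}{r(r+d)}\Big)^r.
\]

\textbf{Dimension four. }We have $e^{2g_k(1)}=9/5>16/9=e^{2g_k(2)}$. By Theorem~\ref{thm:main}, both classes have rank $1$ at every optimal solution, although $d_k=2$.

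\textbf{Dimension twelve. }Table~\ref{tab} shows that the optimal rank is $4$, although $d_k=6$. The five largest singular values have the form $\sigma,\sigma,\sigma,\sigma,0$ with $\sigma>0$, so both clauses of (D) fail.

\begin{table}[!ht]
\centering
\caption{Values of $e^{2g_k(r)}$ for $d=12$, $\epsilon=1$, $p_k=1/2$.}\label{tab}
\setlength{\tabcolsep}{3.5pt}
\begin{tabular}{lcccccc}
\toprule
$r$&1&2&3&4&5&6\\
\midrule
Exact&$\frac{49}{13}$&$(\frac{16}{7})^2$&$(\frac95)^3$&$(\frac{25}{16})^4$&$(\frac{121}{85})^5$&$(\frac43)^6$\\[3pt]
Rounded&3.769&5.224&5.832&\textbf{5.960}&5.846&5.619\\
\bottomrule
\end{tabular}
\end{table}

In both instances the optimum is attained by giving each class its own $r$ coordinate vectors, where $r=1$ or $4$, and repeating each $12/r$ times at every node. Thus (D) also fails if each feature is required to have unit length.

\subsection{Ten Balanced Classes}
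Take $p_k=1/10$ with $d=128$ and $\epsilon^2=0.5$, the dimension and precision of the MNIST experiment in \cite{tian}. The equal allotment $d_k=12$ satisfies \eqref{eq:explicit}, since $0.25<0.38$. All three assertions of \cite{tian} are therefore correct for this choice.

The unequal allotment $d_1=64$, $d_2=\dots=d_{10}=7$ still satisfies \eqref{eq:printed}, since $0.25<0.4$. However, the values of $g_1$ at $35$, $36$ and $37$ round to $11.8002$, $11.8015$ and $11.8001$. As $g_1$ is unimodal (Appendix B, Step 4), the first class has rank $36$ at every optimum.

\section{Conclusion}\label{sec:conclusion}
Hadamard's inequality and a comparison of two eigenvalues determine every optimal solution of the distributed MCR$^2$ problem when the allotted dimensions fit in the feature space. The classes are orthogonal and isotropic at every precision, and they are guaranteed to fill those dimensions exactly when \eqref{eq:exact} holds. These results concern global optima over free features. They do not show that a given encoder or training algorithm reaches such an optimum.

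\section*{Appendix}
\setcounter{subsection}{0}
\subsection{Derivation of Propositions \ref{prop:iid} and \ref{prop:noniid}}
Consensus on a connected graph makes $\bm Z_{i,k}\bm Z_{i,k}^T/m_{i,k}$ independent of $i$. Averaging with weights $m_{i,k}/m_k$ gives \eqref{eq:A}, and \eqref{eq:feasible} follows from the norm and rank constraints and the size of $\bm Z_{i,k}$. Conversely, given \eqref{eq:feasible}, write $\bm A_k=\bm B_k\bm B_k^T$ with $\bm B_k\in\mathbb R^{d\times n_k}$. Then $\bm Z_{i,k}=\sqrt{m_{i,k}/a}\,[\bm B_k,\bm0]$ is feasible and yields $\bm A_k$. Finally, Assumption~\ref{as:iid} gives $a\bm Z_i\bm Z_i^T/m_i=\sum_kp_k\bm A_k$ at every node. Substituting into \eqref{eq:opt} gives \eqref{eq:F}.

For the clustered problem, apply the first two arguments to the copies holding class $k$. The construction gives identical features to copies of the same node, so it meets the additional constraint. We have $a\bm G^s_k=m^s_k\bm A_k$, $m^s_k=p_km^s$ and $\sum_sm^s=m$, so \eqref{eq:opt2} also becomes \eqref{eq:F}.\hfill$\square$

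\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
Let $\bm Z$ be feasible. Let $t_{k,1},\dots,t_{k,r_k}$ be the positive eigenvalues of $\bm A_k$, with orthonormal eigenvectors $\bm u_{k,\nu}$. By \eqref{eq:feasible}, they sum to $a$ and $r_k\le n_k$. We prove
\begin{equation}\label{eq:chain}
2F\ \le\ \sum_k\sum_{\nu=1}^{r_k}f_k(t_{k,\nu})\ \le\ \sum_k\max_{r\in\{1,\dots,n_k\}}g_k(r)
\end{equation}
and identify the cases of equality.

\emph{Step 1: the first inequality.} Let $\bm W$ have the columns $\sqrt{p_kt_{k,\nu}}\,\bm u_{k,\nu}$, for all $k$ and $\nu$. Then $\bm W\bm W^T=\sum_kp_k\bm A_k$, and Hadamard's inequality gives
\[
\det(\bm I+\bm W\bm W^T)=\det(\bm I+\bm W^T\bm W)\le\prod_{k,\nu}(1+p_kt_{k,\nu}).
\]
Since $\det(\bm I+\bm A_k)=\prod_\nu(1+t_{k,\nu})$, the first inequality follows from \eqref{eq:F}. Equality holds exactly when $\bm W^T\bm W$ is diagonal, that is, when the ranges of the $\bm A_k$ are mutually orthogonal. By \eqref{eq:A}, the range of $\bm A_k$ is the column space of each $\bm Z_{i,k}$. So equality is equivalent to properties 1) and 2).

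\emph{Step 2: the second inequality.} Fix $k$ and drop it from the notation. Take any maximizer of $\sum_\nu f(t_\nu)$ on the compact simplex $\{\bm t\in\mathbb R_{\ge0}^n:\sum_\nu t_\nu=a\}$. Suppose that two of its coordinates $x,y$ are positive and unequal. As they vary with $b=x+y$ fixed, their product $q$ covers $[0,b^2/4]$, and its present value is an interior point. Their contribution $f(x)+f(y)$ equals
\[
\phi(q)=\log(1+pb+p^2q)-p\log(1+b+q),
\]
and
\[
\phi'(q)=\frac{p(1-p)(pq-1)}{(1+pb+p^2q)(1+b+q)}.
\]
Thus $\phi$ strictly decreases up to $q=1/p$ and strictly increases afterwards. It has no interior maximum, which is a contradiction.

Every maximizer therefore has some number $r$ of coordinates equal to $a/r$ and the rest zero. Since $f(0)=0$, such a point has value $g(r)$. This proves the second inequality. By \eqref{eq:A}, the nonzero singular values of $\bm Z_k$ are $\sqrt{m_kt_{k,\nu}/a}$, so equality is equivalent to property 3).

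\emph{Step 3: the bound is attained.} Choose $r_k$ maximizing $g_k$ over $\{1,\dots,n_k\}$. As $\sum_kr_k\le d$, we may take $\bm A_k=(a/r_k)\bm P_k$, where the $\bm P_k$ project onto disjoint sets of $r_k$ coordinates. This tuple satisfies \eqref{eq:feasible} and gives equality throughout \eqref{eq:chain}. Hence the optimal solutions are exactly the feasible points with properties 1)--3).

\emph{Step 4: the rank criterion.} Drop $k$ again. For real $r>0$ we have $g'(r)=h(a/r)$, where $h(t)=f(t)-tf'(t)$. Differentiation gives
\begin{equation}\label{eq:derivatives}
\begin{gathered}
f'(t)=\frac{p(1-p)\,t}{(1+t)(1+pt)},\\
h'(t)=\frac{p(1-p)\,t\,(pt^2-1)}{(1+t)^2(1+pt)^2}.
\end{gathered}
\end{equation}
So $h$ starts at $h(0)=0$, decreases until $p^{-1/2}$, and then increases. It tends to infinity, because $f$ does and $tf'(t)<1$. Hence $h$ has a single positive zero $\tau>p^{-1/2}$, where it changes from negative to positive. Consequently $g$, which is continuous at $0$, strictly increases on $[0,a/\tau]$ and strictly decreases on $[a/\tau,\infty)$.

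By Steps 1--3, (D) holds at every optimum exactly when, for each $k$, the only maximizer of $g_k$ on $\{1,\dots,n_k\}$ is $d_k$. By the shape of $g_k$ just found, this is equivalent to \eqref{eq:exact}. For $d_k=1$ both conditions always hold, since $g_k(1)=f_k(a)>0$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:precision}}
\begin{proof}
We first show that the zero $\tau=\tau(p)$ of Step 4 satisfies
\begin{equation}\label{eq:tau}
\log(1/p)-2<p\tau^2<8\log(4/p).
\end{equation}

For the lower bound, let $\psi(x)=\log(1+x)-x/(1+x)$, so that $h(t)=\psi(pt)-p\psi(t)$. Since $\psi(0)=0$ and $\psi'(x)=x/(1+x)^2\le x$, we have $p\psi(\tau)=\psi(p\tau)\le p^2\tau^2/2$. Using $\tau>p^{-1/2}$, we obtain
\[
p\tau^2\ge2\psi(\tau)>2\log\tau-2>\log(1/p)-2.
\]

For the upper bound, $f(\tau)=\tau f'(\tau)$ and \eqref{eq:derivatives} give
\[
1=\int_0^1\frac{f'(v\tau)}{f'(\tau)}\,dv
=\int_0^1v\cdot\frac{1+\tau}{1+v\tau}\cdot\frac{1+p\tau}{1+vp\tau}\,dv.
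\]
Let $L(x)=\log(1+x)/x=\int_0^1(1+vx)^{-1}dv$, a decreasing function. The logarithms of the three factors integrate to $-1$, $1-L(\tau)$ and $1-L(p\tau)$. Jensen's inequality therefore yields $L(\tau)+L(p\tau)\ge1$. It follows that $L(p\tau)\ge1/2>L(3)$, so $p\tau<3$. Then
\[
L(\tau)\ge1-L(p\tau)=\int_0^1\frac{vp\tau}{1+vp\tau}\,dv>\frac{p\tau}{8}.
\]
Hence $p\tau^2<8\log(1+\tau)<8\log(4/p)$, which proves \eqref{eq:tau}.

Now \eqref{eq:explicit} and \eqref{eq:tau} give $d_k<a/\tau(p_k)$. So $g_k$ strictly increases on $[0,d_k]$, and \eqref{eq:exact} holds.

For the last claim, take $m_{i,k}=d_k=2$, $d=2K$, $p=1/K$ and $\epsilon^2=d/\tau(p)$. Then $a/\tau=1$, so each $g_k$ has its only maximum at $r=1$. Also
\[
\epsilon^4=\frac{4}{p\tau^2}\cdot p\,\frac{d^2}{d_k^2},
\]
and the lower bound in \eqref{eq:tau} gives \eqref{eq:sharp}.
\end{proof}

\end{document}
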